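\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Pol}{\mathcal P}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\wk}{\mathbf P}
\DeclareMathOperator{\ew}{\mathbf E}
\DeclareMathOperator{\cov}{\mathbf{Cov}}

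\title{Stochastic Domination of Empirical Frame Coefficients\\
by Independent Noise and Implications for Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficients of Gaussian white noise in a redundant frame are dependent. Extreme value theory compares their maximum with that of independent variables. We show that the whole vector of magnitudes can be compared with independent noise, for every frame and in every dimension. Suppose that the frame has upper bound $b$ and that the noise is circular complex Gaussian with variance $\sigma^2$. Then the coefficients can be coupled with independent complex Gaussian variables of variance $b\sigma^2$ that dominate them in modulus, index by index and almost surely. For real Gaussian noise the same holds with independent Rayleigh variables of scale $\sigma\sqrt b$. Hence the real coefficients exceeding a threshold $T$ lie in a random set that contains each index independently with probability $\exp(-T^2/(2b\sigma^2))$. Either coupling exists only if $b$ is an upper frame bound, and the Rayleigh law is the smallest one that works for all real frames.

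The result is a form of Anderson's inequality in which monotonicity replaces convexity. Its proof compares Hilbert series of polynomial ideals. The same proof shows that the singular values of a circular complex Gaussian matrix with covariance at most the identity are jointly dominated by those of a matrix with independent standard entries. A second argument covers blocks of real coefficients and symmetric strongly log-concave noise, at the price of two additional degrees of freedom. We deduce non-asymptotic smoothness estimates, confidence regions and cluster bounds for frame thresholding.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a signal or image $u\in\R^n$ has to be recovered from data
\begin{equation}\label{eq:model}
V=u+\eps\,,
\end{equation}
where the entries of $\eps$ are independent and $N(0,\sigma^2)$-distributed. Thresholding methods expand $V$ in a frame $(\phi_\om:\om\in\Om)$ and discard the small coefficients. Their behaviour is governed by the magnitudes $\abs{\inner{\phi_\om}{\eps}}$. For an orthonormal basis these are independent, and much of the theory of thresholding rests on this fact. We ask to what extent they may be treated as independent for an arbitrary frame.

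\subsection{Comparisons with Independent Noise}
\label{sec:earlier}

Donoho~\cite{Don95} showed that wavelet soft-thresholding returns an estimate at least as smooth as the signal, provided that the threshold exceeds all noise coefficients. This reduces the choice of a threshold to the study of a maximum. Haltmeier and Munk~\cite{HalMun14} carried out that study for redundant frames; see also the survey~\cite{HalLiMun22}. They consider sequences of frames with normalized elements, bounded upper frame bounds and few strongly correlated pairs, which they call asymptotically stable. For these they prove that, as $\abs\Om\to\infty$,
\begin{equation}\label{eq:gumbel}
\wk\Bigl\{\max_{\om\in\Om}\abs{\inner{\phi_\om}{\eps}}\le
\sigma\sqrt{2\log\abs\Om}+\sigma\,\frac{2z-\log\log\abs\Om-\log\pi}{2\sqrt{2\log\abs\Om}}\Bigr\}
\to\exp(-e^{-z})\,,
\end{equation}
exactly as for independent coefficients.

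Thresholds that remove all of the noise are often found too large in practice. With a lower threshold some noise coefficients survive. One then wants to know how many there are, where they lie, and whether they form clusters that look like features of the signal. Such events are monotone in the magnitudes, but they are usually not convex. The available comparison results cover them only in special cases.

\begin{enumerate}[label=\arabic*),topsep=0.3em]
\item \emph{Convex events.} Anderson's inequality~\cite{And55} states that increasing the covariance matrix of a centered normal vector decreases the probability of every symmetric convex set. The inequalities of \v Sid\'ak~\cite{Sid67} and Royen~\cite{Roy14}, the refinement in~\cite{AssChoSad24}, and the subgaussian comparison theorem in~\cite{Han25} also concern convex sets or convex functions.

\item \emph{Product events.} For a normalized frame with upper bound $b$, the Gaussian H\"older inequality of Chen, Dafnis and Paouris~\cite{CheDafPao15} shows that $m$ prescribed coefficients all exceed $T$ in magnitude with probability at most $\wk\{\abs{\eps(1)}>T\}^{m/b}$. Bounds of this type do not imply domination by an independent set. A uniformly chosen singleton in $\Om$ contains $m$ prescribed indices with probability at most $\abs\Om^{-m}$. It is never empty, however, whereas an independent set of density below one is empty with positive probability.

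\item \emph{Finite range dependence.} Liggett, Schonmann and Stacey~\cite{LigSchSta97} dominate a sufficiently sparse random set by an independent one, with a density that depends on the degree of a dependency graph. In a frame, all pairs of coefficients may be correlated. Decoupling inequalities for monotone events, such as those in~\cite{Mui23}, allow for this but contain additive errors.
\end{enumerate}

\subsection{Domination for Arbitrary Frames: Main Results}
\label{sec:main}

Let $(\phi_\om:\om\in\Om)$ be a finite family in $\R^n$ or $\C^n$. It need not be normalized or span the space. We call $b>0$ an \emph{upper frame bound} if
\begin{equation}\label{eq:bessel}
\sum_{\om\in\Om}\abs{\inner{\phi_\om}{v}}^2\le b\,\norm v^2\qquad\text{for all } v\,.
\end{equation}
A \emph{standard complex normal} variable has density $\pi^{-1}e^{-\abs z^2}$ on $\C$. A \emph{Rayleigh} variable $R$ satisfies $\wk\{R>t\}=e^{-t^2/2}$ for $t\ge0$. Whenever we assert that random variables exist, the probability space may have to be enlarged.

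\begin{theorem}[Domination by independent noise]\label{thm:main}
Let $b,\sigma>0$.
\begin{enumerate}[label=(\alph*),topsep=0.2em]
\item\label{it:complex}
Let $\phi_\om\in\C^n$, and let $\eps/\sigma$ have independent standard complex normal entries. Then \eqref{eq:bessel} holds if and only if there exist independent standard complex normal variables $Z_\om$ such that, almost surely,
\[
\abs{\inner{\phi_\om}{\eps}}\le\sigma\sqrt b\,\abs{Z_\om}\qquad\text{for all }\om\in\Om\,.
\]
\item\label{it:real}
Let $\phi_\om\in\R^n$, and let $\eps$ have independent $N(0,\sigma^2)$-distributed entries. Then \eqref{eq:bessel} holds if and only if there exist independent Rayleigh variables $R_\om$ such that, almost surely,
\begin{equation}\label{eq:coupling}
\abs{\inner{\phi_\om}{\eps}}\le\sigma\sqrt b\,R_\om\qquad\text{for all }\om\in\Om\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof} and Appendix~\ref{ap:core}.
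\end{proof}

Thus the upper frame bound, which enters~\eqref{eq:gumbel} as a sufficient condition, has an exact probabilistic meaning. It measures the smallest independent noise that dominates the frame coefficients.

Call a random subset of $\Om$ a \emph{Bernoulli set of density $p$} if it contains each index independently with probability $p$. In the real case, \eqref{eq:coupling} shows for every $T\ge0$ that the exceedance set
\begin{equation}\label{eq:exceed}
E_T:=\{\om:\abs{\inner{\phi_\om}{\eps}}>T\}
\quad\text{lies in a Bernoulli set of density}\quad
p_T:=\exp\Bigl(-\frac{T^2}{2b\sigma^2}\Bigr).
\end{equation}
We are not aware of an earlier result of this kind under the sole assumption~\eqref{eq:bessel}, even with unspecified constants. In the complex case the dominating variables are again normal, and orthonormal bases give equality. In the real case they cannot be taken normal with variance $b\sigma^2$, since the Rayleigh law is optimal at every level.

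\begin{proposition}[Optimality of the Rayleigh law]\label{prop:optimal}
Let $t>0$ and $0<p<e^{-t^2/2}$. For some $m$ there is a normalized basis of $\R^m$, with smallest upper frame bound $b$, for which the exceedance set at $T=t\sigma\sqrt b$ cannot be coupled so as to lie in a Bernoulli set of density $p$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:optimal}.
\end{proof}

The proof of Theorem~\ref{thm:main} is algebraic. We replace the squared magnitudes by Poisson counts. An increasing event for the counts then becomes an ideal of polynomials, and its probability is bounded by the Hilbert series of the restriction of this ideal to a subspace. A dimension count compares that series with the unrestricted one, which is the probability under independence.

The counts form the boson process of Macchi~\cite{Mac75}, and the dimension count is standard in commutative algebra~\cite{Eis95}. The closest relative of Theorem~\ref{thm:main} known to us concerns fermions. Lyons~\cite{Lyo03} proved that a determinantal measure whose kernel is at most $p\,\Id$ is dominated by a Bernoulli set of density $p$. His use of the exterior algebra suggested the use of the polynomial algebra here.

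The same proof applies when singular values are thresholded in place of coefficients. We write $s_1(w)\ge\dots\ge s_m(w)$ for the singular values of $w\in\C^{m\times n}$, where $m\le n$.

\begin{theorem}[Domination of singular values]\label{thm:matrix}
Let $W$ be a centered circular complex normal $m\times n$ matrix, and suppose that the covariance matrix of its $mn$ entries is at most the identity. Then there exists a matrix $Z$ with independent standard complex normal entries such that, almost surely,
\[
s_j(W)\le s_j(Z)\qquad\text{for all } j=1,\dots,m\,.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:matrix}.
\end{proof}

As pointed out in~\cite{HalMun14}, block thresholding leads to dependent $\chi^2$-variables with several degrees of freedom. For complex noise these are covered by summing the squared inequalities of Theorem~\ref{thm:main}\,\ref{it:complex} over disjoint blocks. For real noise, summing~\eqref{eq:coupling} would double the degrees of freedom. A different argument adds only two, and does not need Gaussian noise.

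\begin{theorem}[Blocks and log-concave noise]\label{thm:block}
Let $\Phi_j\colon\R^n\to\R^{k_j}$, $j=1,\dots,N$, be linear maps with $\sum_j\norm{\Phi_jv}^2\le b\norm v^2$ for all $v$. Let $\eps$ have a density proportional to $\exp(-\norm v^2/(2\sigma^2)-U(v))$, where $U\colon\R^n\to\R\cup\{\infty\}$ is even and convex. Then there exist independent variables $Q_j\sim\chi^2_{k_j+2}$ such that, almost surely,
\[
\norm{\Phi_j\eps}^2\le b\sigma^2Q_j\qquad\text{for all } j=1,\dots,N\,.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:block}.
\end{proof}

We do not claim that $k_j+2$ is optimal. For Gaussian noise and blocks of size one, Theorem~\ref{thm:main} replaces three by two. We also note that Theorem~\ref{thm:main} does not contain~\eqref{eq:gumbel}. For the maximum over a normalized frame, \v Sid\'ak's inequality gives a bound without the factor $b$. The converse in Theorem~\ref{thm:main} shows that this factor is unavoidable once all monotone events are to be covered.

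\subsection{Outline}

Section~\ref{sec:notation} fixes the notation and recalls the stochastic order. In Section~\ref{sec:analysis} we derive Theorem~\ref{thm:main} from a statement on normal vectors, prove its optimality and apply it to soft-thresholding. Section~\ref{sec:examples} treats wavelets, clusters and matrix denoising. The statement on normal vectors, which is the core of the paper, is proved in Appendix~\ref{ap:core}. Appendix~\ref{ap:rest} contains the proofs of Theorems~\ref{thm:matrix} and~\ref{thm:block}.

\section{Frames and Stochastic Order}
\label{sec:notation}

\subsection{Frames and Normal Vectors}

We write $\norm\cdot$ for the Euclidean norm and $\abs x$ for the vector of magnitudes of the entries of $x$. Inequalities between vectors are meant component-wise, and inequalities between Hermitian matrices in the sense of quadratic forms. Complex inner products are linear in the second argument. The \emph{analysis operator} $\Phi$ is given by $(\Phi v)(\om)=\inner{\phi_\om}{v}$.

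A \emph{centered circular complex normal vector} is one that is distributed as $AZ$, where $A$ is a complex matrix and $Z$ has independent standard complex normal entries. Its distribution is determined by its covariance matrix $AA^*$. In both cases of Theorem~\ref{thm:main} we have $\cov(\Phi\eps)=\sigma^2\Phi\Phi^*$. Since $\Phi\Phi^*$ and $\Phi^*\Phi$ have the same norm,
\begin{equation}\label{eq:cov}
\eqref{eq:bessel}\text{ holds}\quad\Longleftrightarrow\quad\cov(\Phi\eps)\le b\sigma^2\,\Id\,.
\end{equation}

In the model~\eqref{eq:model} we put $x=\Phi u$ and $Y=\Phi V$. With $S(y,T)=\operatorname{sign}(y)(\abs y-T)_+$, the \emph{soft-thresholding estimate} of $x$ is $\hat x_T(\om)=S(Y(\om),T)$.

\subsection{Stochastic Order}

A set $A\subset\R^r$ is \emph{increasing} if $y\in A$ and $y\le y'$ imply $y'\in A$. Its complement is then called \emph{decreasing}.

\begin{definition}[Stochastic domination]
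For random vectors $X,X'$ in $\R^r$ we write $X\preceq X'$ if $\wk\{X\in A\}\le\wk\{X'\in A\}$ for every increasing Borel set $A$.
\end{definition}

By Strassen's theorem~\cite{Str65,KamKreObr77}, $X\preceq X'$ holds if and only if the two vectors have a coupling with $X\le X'$ almost surely. If $X$ is a function of $\eps$, such a coupling can be realized jointly with $\eps$, by drawing $X'$ from its conditional distribution given $X$.

The order is preserved under convergence in distribution. Indeed, monotone couplings of two convergent sequences form a tight family, and every limit point is carried by the closed set $\{(y,y'):y\le y'\}$.

\section{Analysis of Frame Thresholding by Domination}
\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The existence of the couplings is a consequence of the following result.

\begin{theorem}[Magnitudes of normal vectors]\label{thm:normal}\mbox{}
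\begin{enumerate}[label=(\alph*),topsep=0.2em]
\item\label{it:nc} If $W$ is a centered circular complex normal vector in $\C^N$ with $\cov(W)\le\Id$, then $\abs W\preceq\abs Z$, where $Z$ has independent standard complex normal entries.
\item\label{it:nr} If $\xi$ is a centered normal vector in $\R^N$ with $\cov(\xi)\le\Id$, then $\abs\xi\preceq R$, where $R$ has independent Rayleigh entries.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume~\eqref{eq:bessel}. By~\eqref{eq:cov}, Theorem~\ref{thm:normal} applies to $\Phi\eps/(\sigma\sqrt b)$, and Strassen's theorem provides the couplings.

Conversely, suppose that the coupling exists and that the largest eigenvalue $b_0$ of $\Phi^*\Phi$ exceeds $b$. With a corresponding unit eigenvector $e$ we have $\norm{\Phi\eps}^2\ge b_0\abs{\inner e\eps}^2$. In the real case, \eqref{eq:coupling} gives
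\[
\infty=\ew\exp\Bigl(\frac{\abs{\inner e\eps}^2}{2\sigma^2}\Bigr)
\le\ew\exp\Bigl(\frac{b}{2b_0}\sum_{\om}R_\om^2\Bigr)=(1-b/b_0)^{-\abs\Om}\,,
\]
which is a contradiction. In the complex case the same computation applies with $\abs{Z_\om}$ in place of $R_\om$ and without the factors $2$.
\end{proof}

\subsection{Optimality}
\label{sec:optimal}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Let $\sigma=1$ and $G\sim N(0,1)$. As $m\to\infty$ we have $\wk\{\abs G>t\sqrt m\}^{1/m}\to e^{-t^2/2}$. Hence we can fix $m\ge2$ with $\wk\{\abs G>t\sqrt m\}>p^m$.

For $\rho\in(0,1)$ choose unit vectors $\phi_1,\dots,\phi_m\in\R^m$ with pairwise inner products $\rho$. They form a basis whose smallest upper frame bound is $b=1+(m-1)\rho\le m$. As $\rho\to1$, the vector $\Phi\eps$ converges in distribution to $(G,\dots,G)$. For $\rho$ close to one it follows that
\[
\wk\{E_{t\sqrt b}=\Om\}\ge\wk\Bigl\{\min_{\om}\abs{\inner{\phi_\om}\eps}>t\sqrt m\Bigr\}>p^m\,.
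\]
A Bernoulli set of density $p$ equals $\Om$ only with probability $p^m$.
\end{proof}

Orthogonal sums of copies of this basis have the same frame bounds, and their distinct elements have inner products at most $\rho$. So the density in~\eqref{eq:exceed} cannot be lowered even within the class of asymptotically stable frames.

\begin{remark}[Independence of the dominating noise is needed]
Anderson's inequality compares any two ordered covariance matrices. Theorem~\ref{thm:normal} has no such extension. Let $Z_0,Z_1,\dots$ be independent standard complex normal variables, and put $W_j=Z_0$ and $W_j'=Z_0+Z_j$ for $j=1,\dots,N$. Then $\cov(W)\le\cov(W')$. But $\min_j\abs{W_j}=\abs{Z_0}$, while $\min_j\abs{W_j'}\to0$ almost surely. Thus $\abs W\preceq\abs{W'}$ fails for large $N$.
\end{remark}

\subsection{Smoothness Estimates at Every Threshold}

For the rest of this section we consider the real model~\eqref{eq:model} and a frame with upper bound $b$. As in~\cite{HalMun14}, smoothness is measured by functionals $\J\colon\R^\Om\to\R\cup\{\infty\}$ that are \emph{monotone}, meaning that $\abs y\le\abs{y'}$ implies $\J(y)\le\J(y')$. Besides weighted $\ell^{p,q}$-norms, this class contains non-convex functionals. Examples are the quasi-norms with $p<1$, the size of the support, and the size of the smallest rooted subtree that contains the support of a wavelet expansion.

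\begin{theorem}[Smoothness and error estimates]\label{thm:smooth}
There exist independent Rayleigh variables $R_\om$ with the following property. Put $\zeta_T(\om)=(\sigma\sqrt b\,R_\om-T)_+$. Then, almost surely, for all $u\in\R^n$, all $T\ge0$ and all monotone $\J$,
\begin{equation}\label{eq:smooth}
\J(\hat x_T)\le\J\bigl(\abs x+\zeta_T\bigr)
\qquad\text{and}\qquad
\J(\hat x_T-x)\le\J\bigl(\min\{\abs x,2T\}+\zeta_T\bigr)\,.
\end{equation}
For fixed $T$, the entries of $\zeta_T$ are independent, and its support is a Bernoulli set of density $p_T$.
\end{theorem}

\begin{proof}
Take the coupling~\eqref{eq:coupling} and fix $\om$. Write $\inner{\phi_\om}\eps=\xi'+\xi''$, where $\xi''=S(\inner{\phi_\om}\eps,T)$. Then $\abs{\xi'}\le T$ and $\abs{\xi''}\le\zeta_T(\om)$. The number $S(x(\om)+\xi',T)$ lies between $0$ and $x(\om)$, and its distance from $x(\om)$ is at most $2T$. Since $S(\cdot,T)$ is $1$-Lipschitz, this number differs from $\hat x_T(\om)$ by at most $\zeta_T(\om)$. Hence
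\[
\abs{\hat x_T}\le\abs x+\zeta_T\,,\qquad\abs{\hat x_T-x}\le\min\{\abs x,2T\}+\zeta_T\,,
\]
and the monotonicity of $\J$ gives~\eqref{eq:smooth}.
\end{proof}

On the event $\zeta_T=0$, the first inequality is the familiar estimate $\J(\hat x_T)\le\J(x)$ of~\cite{Don95,HalMun14}. For lower thresholds it says that the excess roughness is at most that caused by independent spikes. Since~\eqref{eq:smooth} holds for all $T$ at once, it also applies to thresholds chosen from the data.

\subsection{Confidence Regions and Tests}

Let $\Om_0=\{\om:x(\om)=0\}$, and define calibrated $p$-values by $P_\om=\exp(-Y(\om)^2/(2b\sigma^2))$.

\begin{corollary}[Inference as under independence]\label{cor:tests}
Let $\alpha\in(0,1)$, and let $R$ have independent Rayleigh entries.
\begin{enumerate}[label=(\alph*),topsep=0.2em]
\item \textbf{Confidence regions:} If $D\subset\R^\Om$ is a decreasing Borel set with $\wk\{\sigma\sqrt b\,R\in D\}\ge1-\alpha$, then $\{\bar u:\abs{\Phi(V-\bar u)}\in D\}$ contains $u$ with probability at least $1-\alpha$.
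\item \textbf{False detections:} For fixed $T$, the number of $\om\in\Om_0$ with $\hat x_T(\om)\neq0$ is stochastically dominated by a binomial variable with parameters $\abs{\Om_0}$ and $p_T$.
\item\label{it:pvalues} \textbf{Tests:} There exist independent uniform variables $U_\om$ on $(0,1)$ such that $P_\om\ge U_\om$ for all $\om\in\Om_0$, almost surely.
\end{enumerate}
\end{corollary}

\begin{proof}
All three claims follow from~\eqref{eq:coupling}. For the last one take $U_\om=\exp(-R_\om^2/2)$.
\end{proof}

Consider any test of the hypothesis that $x$ vanishes on a given set of indices. Suppose that it has level $\alpha$ for independent uniform $p$-values and that its rejection region is decreasing. By Item~\ref{it:pvalues}, it keeps its level when applied to the $P_\om$. This covers Fisher's combination test, Simes' test and one-sided higher criticism.

The calibration in Item~\ref{it:pvalues} cannot be improved uniformly over frames. If the claim held for $g(\abs{Y(\om)}/(\sigma\sqrt b))$ with a nonincreasing $g\colon[0,\infty)\to[0,1]$, then $E_{t\sigma\sqrt b}$ would lie in a Bernoulli set of density $g(t)$. Proposition~\ref{prop:optimal} then forces $g(t)\ge e^{-t^2/2}$.

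\section{Examples from Signal and Image Denoising}
\label{sec:examples}

\subsection{Redundant and Non-Redundant Wavelets}

For a non-orthogonal basis, such as a biorthogonal wavelet basis, the lower frame bound yields a two-sided comparison. It becomes exact as the basis approaches an orthonormal one.

\begin{corollary}[Non-orthogonal bases]\label{cor:riesz}
Let $(\phi_\om)$ be a basis of $\R^n$ with $a\,\Id\le\Phi^*\Phi\le b\,\Id$, where $a>0$, and let $\eps$ be as in~\eqref{eq:model}. Let $G$ and $R$ be independent vectors with independent $N(0,1)$ and Rayleigh entries, respectively. Then
\[
\sigma\sqrt a\,\abs G\;\preceq\;\abs{\Phi\eps}\;\preceq\;\sigma\,\bigl\lvert\sqrt a\,G+\sqrt{b-a}\,R\bigr\rvert\,.
\]
\end{corollary}

\begin{proof}
The square matrices $\Phi\Phi^*$ and $\Phi^*\Phi$ have the same spectrum. Hence $\Phi\eps/\sigma$ is distributed as $\sqrt a\,G+\xi$, where $\xi$ is centered normal, independent of $G$, and $\cov(\xi)\le(b-a)\Id$. For an increasing Borel set $A$ put $\Psi(c)=\wk\{\abs{\sqrt a\,G+c}\in A\}$. The variables $\abs{\sqrt a\,G_\om+c_\om}$ are independent, and each is stochastically increasing in $\abs{c_\om}$. So $\Psi(c)$ is a nondecreasing function of $\abs c$. Theorem~\ref{thm:normal} now gives $\Psi(0)\le\ew\Psi(\xi)\le\ew\Psi(\sqrt{b-a}\,R)$.
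\end{proof}

Cycle spinning uses a union of $M$ orthonormal bases, so that Theorem~\ref{thm:main} applies with $b=M$. The fully translation invariant system is not asymptotically stable~\cite{HalMun14}. It can be treated by weighting the scales, because Theorem~\ref{thm:main} does not require normalized elements.

Let $n=2^J$, and let $\mathbf T_m$ be the cyclic shift by $m$. Suppose that the wavelets $\mathbf T_{n2^{-j}k}\psi_j$, with $0\le j<J$ and $0\le k<2^j$, are orthonormal. Averaging Bessel's inequality over all shifts of this system gives
\[
\sum_{j=0}^{J-1}2^{j-J}\sum_{m=0}^{n-1}\abs{\inner{\mathbf T_m\psi_j}{v}}^2\le\norm v^2\,.
\]
Consequently there are independent Rayleigh variables $R_{j,m}$ with
\[
\abs{\inner{\mathbf T_m\psi_j}\eps}\le\sigma\,2^{(J-j)/2}R_{j,m}\qquad\text{for all } j,m\,.
\]
At the fine scales $j=J-1,J-2,\dots$ the factors do not depend on $n$.

\subsection{Cluster Thresholding and Gaussian Fields}

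Domination makes the results of independent percolation available, with no assumption on the rate of decay of the correlations. We write $p_c$ for the critical density of site percolation on a graph.

\begin{corollary}[Level sets]\label{cor:fields}
Let $(\xi_\om:\om\in\Om)$ be a centered real Gaussian field on the vertices of a countable, locally finite graph. Assume that $\ew(\sum_\om c_\om\xi_\om)^2\le\beta\sum_\om c_\om^2$ for some $\beta>0$ and all finitely supported $c$. For $T>0$ put $E=\{\om:\abs{\xi_\om}>T\}$ and $p=\exp(-T^2/(2\beta))$.
\begin{enumerate}[label=(\alph*),topsep=0.2em]
\item\label{it:f1} There exist independent Rayleigh variables with $\abs{\xi_\om}\le\sqrt\beta\,R_\om$ for all $\om$, almost surely.
\item\label{it:f2} If $p<p_c$, then $E$ almost surely has no infinite component. If $1-p>p_c$, then its complement almost surely has one.
\item\label{it:f3} Let $\Om$ be a finite subset of the lattice $\Z^d$, and let $p<p_c(\Z^d)$. Then $E$ has a component with at least $m$ vertices with probability at most $\abs\Om e^{-cm}$, where $c=c(d,p)>0$.
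\end{enumerate}
\end{corollary}

\begin{proof}
Exhaust $\Om$ by increasing finite sets. For each of them, Theorem~\ref{thm:normal} gives a coupling of the whole families $\xi$ and $R$ under which the inequalities hold on that finite set. These couplings have fixed marginals and are therefore tight. Any limit point satisfies all the inequalities, which proves~\ref{it:f1}.

Hence $E$ lies in a Bernoulli set of density $p$, and~\ref{it:f2} follows. In subcritical site percolation on $\Z^d$, the cluster of a given vertex has at least $m$ elements with probability at most $e^{-cm}$; see~\cite{AntVes08}. A union bound gives~\ref{it:f3}.
\end{proof}

The assumption holds for every stationary field on $\Z^d$ with bounded spectral density. It also holds for the Gaussian free field on a graph whose Laplacian has spectral gap $1/\beta$.

For denoising, let $\phi_\om$ be the translates of a filter over a grid of pixels, so that $\beta=b\sigma^2$. Fix a threshold $T>\sigma\sqrt{2b\log(1/p_c(\Z^d))}$, and retain only those clusters of $\{\om:\abs{Y(\om)}>T\}$ that have at least $c^{-1}\log(\abs\Om/\alpha)$ elements. By Item~\ref{it:f3}, with probability at least $1-\alpha$ every retained cluster contains an index with $x(\om)\ne0$. For a fixed frame bound, this threshold does not grow with the size of the image.

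\subsection{Singular Value Thresholding}

Suppose that $M+W$ is observed, where $M\in\C^{m\times n}$ has rank at most $r$ and $W$ is as in Theorem~\ref{thm:matrix}. Weyl's inequality gives
\[
s_{r+j}(M+W)\le s_j(W)\le s_j(Z)\qquad\text{for } j=1,\dots,m-r\,.
\]
So for all thresholds at once, the rank of the thresholded matrix exceeds $r$ by at most the number of singular values of $Z$ above the threshold. The entries of $W$ may have different variances and any pattern of correlations compatible with $\cov(W)\le\Id$.

For $s_1$ the comparison follows from Anderson's inequality. The other singular values are not convex functions of the matrix. For example, if $m=n$, then $n\,s_n(Z)^2$ is standard exponential~\cite{Ede88}, and we obtain
\[
\wk\{s_n(W)>t\}\le e^{-nt^2}\qquad\text{for all } t\ge0\,.
\]
Equality holds for $W=Z$, for the diagonal part of $Z$, and for $W=n^{-1/2}Z_{11}\Id$.

\appendix

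\section{Magnitudes of Normal Random Vectors}
\label{ap:core}

In this appendix we prove Theorem~\ref{thm:normal}. For a complex subspace $H\subset\C^N$ of dimension $d$, let $\gamma_H$ be the probability measure on $H$ with density $\pi^{-d}e^{-\norm w^2}$. We write $\gamma$ when $H=\C^N$.

Let $\Pol=\C[w_1,\dots,w_N]$, equipped with the inner product of $L^2(\gamma)$, and let $\Pol_k$ be the space of homogeneous polynomials of degree $k$. The monomials $w^\la/\sqrt{\la!}$, $\la\in\N_0^N$, form an orthonormal basis of $\Pol$. For multi-indices and partitions, $\abs\la$ denotes the sum of the entries.

For a finite dimensional subspace $F\subset\Pol$ with orthonormal basis $(f_j)$ put
\[
K_F(w):=\sum_j\abs{f_j(w)}^2\,.
\]
This function does not depend on the basis, and it is additive over orthogonal sums. The multinomial theorem gives
\begin{equation}\label{eq:total}
K_{\Pol_k}(w)=\frac{\norm w^{2k}}{k!}\,.
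\end{equation}

A \emph{homogeneous ideal} is a subspace $\I=\bigoplus_{k\ge0}\I_k$, with $\I_k\subset\Pol_k$, that is closed under multiplication by polynomials. Its \emph{Hilbert series} $h_\I(q)=\sum_kq^k\dim\I_k$ converges for $0<q<1$. We write $F|_H$ for the space of restrictions to $H$ of the elements of $F$. Every polynomial on $H$ is the restriction of a polynomial on $\C^N$. Hence $\I|_H$ is a homogeneous ideal in the polynomial ring of $H$.

\subsection{Restriction to a Subspace}

The first lemma bounds an integral by a dimension. The second compares dimensions.

\begin{lemma}\label{lem:rank}
For every finite dimensional subspace $F\subset\Pol$,
\[
\int K_F\,d\gamma_H\le\dim(F|_H)\,,
\]
with equality if $H=\C^N$.
\end{lemma}

\begin{proof}
Let $f\in\Pol$ and $w\in H$. The function $y\mapsto f(w+y)$ is a polynomial on $H^\perp$, and $\gamma_{H^\perp}$ is invariant under $y\mapsto e^{i\theta}y$. So all non-constant homogeneous terms integrate to zero, and $f(w)=\int f(w+y)\,d\gamma_{H^\perp}(y)$. Since $\gamma=\gamma_H\otimes\gamma_{H^\perp}$, Jensen's inequality gives
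\[
\int\abs f^2\,d\gamma_H\le\int\abs f^2\,d\gamma\,.
\]
Thus the restriction map $B\colon F\to L^2(\gamma_H)$ is a contraction, and the eigenvalues of $B^*B$ lie in $[0,1]$. It follows that
\[
\int K_F\,d\gamma_H=\operatorname{tr}(B^*B)\le\operatorname{rank}B=\dim(F|_H)\,.
\]
If $H=\C^N$, then $B$ is an isometry.
\end{proof}

\begin{lemma}\label{lem:hilbert}
Let $\I$ be a homogeneous ideal, let $\dim H=d$, and let $0<q<1$. Then
\[
(1-q)^d\,h_{\I|_H}(q)\le(1-q)^N\,h_\I(q)\,.
\]
\end{lemma}

\begin{proof}
First let $H$ be the kernel of a nonzero linear form $\ell$. Multiplication by $\ell$ is injective and maps $\I_{k-1}$ into $\I_k$. Its image consists of polynomials that vanish on $H$. With $\I_{-1}=\{0\}$ we obtain
\[
\dim(\I_k|_H)\le\dim\I_k-\dim\I_{k-1}\qquad\text{for all } k\ge0\,.
\]
Multiplying by $q^k$ and summing gives $h_{\I|_H}(q)\le(1-q)h_\I(q)$. In the general case, apply this inequality $N-d$ times along a chain of subspaces from $\C^N$ to $H$, each of which is a hyperplane in the preceding one.
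\end{proof}

\subsection{A Comparison Inequality for Ideals}

To a homogeneous ideal $\I$ we associate the function
\[
\kappa_\I(w):=e^{-\norm w^2}\sum_{k\ge0}K_{\I_k}(w)\,.
\]
By~\eqref{eq:total} it takes values in $[0,1]$. It will play the role of a smoothed indicator function of an increasing event.

\begin{proposition}\label{prop:ideal}
Let $W$ be a centered circular complex normal vector in $\C^N$ with $\cov(W)\le\Id$, and let $Z\sim\gamma$. Then, for every homogeneous ideal $\I\subset\Pol$ and every $t>0$,
\begin{equation}\label{eq:ideal}
\ew\kappa_\I(\sqrt t\,W)\le\ew\kappa_\I(\sqrt t\,Z)\,.
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $W\sim\gamma_H$ for a subspace $H$ of dimension $d$. Put $q=t/(1+t)$. The function $K_{\I_k}$ is homogeneous of degree $2k$, so the substitution $w\mapsto w/\sqrt{1+t}$ gives
\[
\int e^{-t\norm w^2}K_{\I_k}(\sqrt t\,w)\,d\gamma_H(w)
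=\frac{t^k}{(1+t)^{d+k}}\int K_{\I_k}\,d\gamma_H
=(1-q)^dq^k\int K_{\I_k}\,d\gamma_H\,.
\]
We sum over $k$ and apply Lemmas~\ref{lem:rank} and~\ref{lem:hilbert} to obtain
\[
\ew\kappa_\I(\sqrt t\,W)\le(1-q)^d\,h_{\I|_H}(q)\le(1-q)^N\,h_\I(q)\,.
\]
For $H=\C^N$ both steps are equalities. Hence the right hand side equals $\ew\kappa_\I(\sqrt t\,Z)$, which proves~\eqref{eq:ideal} in this case.

Now let $\Sigma=\cov(W)\le\Id$ be arbitrary. The map
\[
z\mapsto\bigl(\Sigma^{1/2}z,\,(\Id-\Sigma)^{1/2}z\bigr)
\]
is an isometry from $\C^N$ onto a subspace $H\subset\C^{2N}$. Under $\gamma_H$, the first $N$ coordinates are distributed as $W$. Let $\I'$ be the ideal generated by $\I$ in the ring of polynomials in $(w,w')\in\C^{2N}$. If $(f_j)$ is an orthonormal basis of $\I$ consisting of homogeneous polynomials, then the products $f_j(w)\,(w')^\mu/\sqrt{\mu!}$, $\mu\in\N_0^N$, form such a basis of $\I'$. By~\eqref{eq:total} this gives $\kappa_{\I'}(w,w')=\kappa_\I(w)$. The first part of the proof, applied to $\I'$ and $H$, yields~\eqref{eq:ideal}.
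\end{proof}

\subsection{From Ideals to Stochastic Order}

Let $\Lambda\subset\N_0^r$, and let $\Pol=\bigoplus_{\la\in\Lambda}M_\la$ be an orthogonal decomposition with $M_\la\subset\Pol_{\abs\la}$. By~\eqref{eq:total}, for every $w\in\C^N$ the formula
\[
\pi_w(\la):=e^{-\norm w^2}K_{M_\la}(w)
\]
defines a probability distribution on $\Lambda$.

\begin{lemma}\label{lem:transfer}
Let $\tau\colon\C^N\to\R^r$ be continuous, and assume the following.
\begin{enumerate}[label=(\roman*),topsep=0.2em]
\item\label{it:mult} For every linear form $\ell$ and every $\la\in\Lambda$ we have $\ell M_\la\subset\bigoplus_{\mu\ge\la}M_\mu$.
\item\label{it:lln} For every $w$, the distribution of $\la/t$ under $\pi_{\sqrt t\,w}$ converges weakly to the point mass at $\tau(w)$ as $t\to\infty$.
\end{enumerate}
Then $\tau(W)\preceq\tau(Z)$ for $W$ and $Z$ as in Proposition~\ref{prop:ideal}.
\end{lemma}

\begin{proof}
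Let $L_t$ have conditional distribution $\pi_{\sqrt t\,W}$ given $W$, and define $L_t'$ in the same way from $Z$. Let $A\subset\R^r$ be increasing. By~\ref{it:mult}, the space $\I=\bigoplus_{\la\in A\cap\Lambda}M_\la$ is a homogeneous ideal. Moreover $\kappa_\I(w)=\pi_w(A\cap\Lambda)$. Proposition~\ref{prop:ideal} therefore gives
\[
\wk\{L_t\in A\}=\ew\kappa_\I(\sqrt t\,W)\le\ew\kappa_\I(\sqrt t\,Z)=\wk\{L_t'\in A\}\,.
\]
Thus $L_t\preceq L_t'$ for every $t>0$. By~\ref{it:lln} and dominated convergence, $L_t/t$ converges in distribution to $\tau(W)$, and $L_t'/t$ to $\tau(Z)$. The order is preserved in the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
\ref{it:nc} Take $\Lambda=\N_0^N$ and $M_\la=\C\,w^\la$. Condition~\ref{it:mult} of Lemma~\ref{lem:transfer} is clear. Further,
\[
\pi_{\sqrt t\,w}(\la)=\prod_{j=1}^Ne^{-t\abs{w_j}^2}\,\frac{(t\abs{w_j}^2)^{\la_j}}{\la_j!}
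\]
is a product of Poisson distributions. Under it, $\la_j/t$ has mean $\abs{w_j}^2$ and variance $\abs{w_j}^2/t$. So Condition~\ref{it:lln} holds with $\tau(w)=(\abs{w_1}^2,\dots,\abs{w_N}^2)$. Lemma~\ref{lem:transfer} gives $\tau(W)\preceq\tau(Z)$, which is equivalent to $\abs W\preceq\abs Z$.

\ref{it:nr} Let $\Sigma=\cov(\xi)$ and $W=\Sigma^{1/2}Z$. Since $\Sigma^{1/2}$ is real, $\sqrt2\operatorname{Re}W$ is distributed as $\xi$. By~\ref{it:nc},
\[
\abs\xi\preceq\sqrt2\,\abs W\preceq\sqrt2\,\abs Z\,,
\]
and the entries of $\sqrt2\,\abs Z$ are independent Rayleigh variables.
\end{proof}

\begin{remark}[Boson processes]
The comparison $L_t\preceq L_t'$ holds before the limit is taken. For the decomposition into monomials, $L_t$ is the vector of occupation numbers of the boson (or permanental) process with kernel $t\cov(W)$. Hence every such process on a finite set, with a positive semidefinite kernel that is at most $t\,\Id$, is dominated by independent geometric variables of mean $t$. This is the bosonic counterpart of the result of Lyons quoted in Section~\ref{sec:main}.
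\end{remark}

\section{Remaining Proofs}
\label{ap:rest}

\subsection{Proof of Theorem~\ref{thm:matrix}}
\label{ap:matrix}

We apply Lemma~\ref{lem:transfer} on $\C^N=\C^{m\times n}$, with $\tau(w)=(s_1(w)^2,\dots,s_m(w)^2)$. Let $\Lambda\subset\N_0^m$ be the set of partitions $\la_1\ge\dots\ge\la_m\ge0$. Denote by $V_\la^m$ the irreducible polynomial representation of $U(m)$ with highest weight $\la$, by $\mathsf s_\la$ the Schur polynomial, and by $f^\la$ the number of standard Young tableaux of shape $\la$. The group $U(m)\times U(n)$ acts unitarily on $\Pol$ through the substitutions $w\mapsto g^{\mathsf T}wh$. We use four known facts; for the first three see~\cite{FulHar91}.

\begin{itemize}[topsep=0.3em]
\item \emph{Cauchy decomposition.} We have $\Pol=\bigoplus_{\la\in\Lambda}M_\la$, with $M_\la\subset\Pol_{\abs\la}$ and $M_\la\cong V_\la^m\otimes V_\la^n$. The summands are pairwise inequivalent and hence orthogonal.
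\item \emph{Pieri's rule.} The product $\C^m\otimes V_\la^m$ is the sum of those $V_\mu^m$ for which $\mu\in\Lambda$ arises by increasing one entry of $\la$ by one.
\item \emph{Schur--Weyl duality.} If $\abs\la=k$ and $\Pi_\la$ is the projection of $(\C^m)^{\otimes k}$ onto its $V_\la^m$-isotypic component, then $\operatorname{tr}(\Pi_\la X^{\otimes k})=f^\la\mathsf s_\la(y)$ for every matrix $X$ with eigenvalues $y$.
\item \emph{Spectrum estimation}~\cite{KeyWer01}. Let $y_1\ge\dots\ge y_m\ge0$ sum to one. Under the probability distribution $\la\mapsto f^\la\mathsf s_\la(y)$ on the partitions of $k$, the vector $\la/k$ converges in probability to $y$ as $k\to\infty$.
\end{itemize}

We first verify Condition~\ref{it:mult}. Multiplication is an equivariant map from $\Pol_1\otimes M_\la$ to $\Pol$. By Pieri's rule, its image contains only $U(m)$-types $V_\mu^m$ with $\mu\ge\la$. The $V_\mu^m$-isotypic component of $\Pol$ is $M_\mu$, and the condition follows. (The resulting ideals are those studied in~\cite{DecEisPro80}.)

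For Condition~\ref{it:lln} we need the classical formula (compare~\cite{FarKor90})
\begin{equation}\label{eq:kernel}
K_{M_\la}(w)=\frac{f^\la}{k!}\,\mathsf s_\la(\tau(w))\,,\qquad k=\abs\la\,.
\end{equation}
To check it, assign to a symmetric tensor $a\in(\C^m\otimes\C^n)^{\otimes k}$ the polynomial $w\mapsto\inner{\bar w^{\otimes k}}{a}/\sqrt{k!}$. This is an equivariant isometry onto $\Pol_k$. Hence $k!\,K_{M_\la}(w)$ is the squared norm of the $V_\la^m$-isotypic component of $\bar w^{\otimes k}$. Taking the partial trace over the factors $\C^n$ gives
\[
k!\,K_{M_\la}(w)=\inner{\bar w^{\otimes k}}{(\Pi_\la\otimes\Id)\,\bar w^{\otimes k}}
=\operatorname{tr}\bigl(\Pi_\la(\bar ww^{\mathsf T})^{\otimes k}\bigr)=f^\la\,\mathsf s_\la(\tau(w))\,.
\]

Let $w\ne0$. By~\eqref{eq:kernel}, under $\pi_{\sqrt t\,w}$ the size $k=\abs\la$ is Poisson distributed with mean $t\norm w^2$. Given $k$, the partition has distribution $f^\la\mathsf s_\la(y)$ with $y=\tau(w)/\norm w^2$. As $t\to\infty$ we have $k/t\to\norm w^2$ in probability, and therefore $\la/k\to y$ in probability. Hence $\la/t\to\tau(w)$. For $w=0$ the distribution is concentrated at $\la=0=\tau(0)$.

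Lemma~\ref{lem:transfer} now gives $\tau(W)\preceq\tau(Z)$. Take a monotone coupling of these two vectors, and draw each matrix from its conditional distribution given its singular values. \qed

\subsection{Proof of Theorem~\ref{thm:block}}
\label{ap:block}

We enlarge each block energy by an independent variable, in the spirit of the randomization in~\cite{LigSchSta97}. The added variables are chosen so that conditioning on the enlarged energies preserves both symmetry and log-concavity.

After rescaling we may assume that $b=\sigma=1$. Let $\eta_1,\dots,\eta_N$ be $\chi_2^2$-distributed, with density $\frac12e^{-y/2}$ on $(0,\infty)$, and independent of each other and of $\eps$. Put
\[
X_j:=\norm{\Phi_j\eps}^2+\eta_j\,.
\]

Fix $i$, and condition on $X_j=y_j$ for all $j<i$. The conditional density of $\eps$ is proportional to
\[
e^{-\norm v^2/2-U(v)}\prod_{j<i}e^{\norm{\Phi_jv}^2/2}\,\mathbf 1\{\norm{\Phi_jv}^2\le y_j\}
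=e^{-\norm{\Phi_iv}^2/2}\,h(v)\,,
\]
where
\[
h(v):=\exp\Bigl(-\frac12\Bigl(\norm v^2-\sum_{j\le i}\norm{\Phi_jv}^2\Bigr)-U(v)\Bigr)\prod_{j<i}\mathbf 1\{\norm{\Phi_jv}^2\le y_j\}\,.
\]
The quadratic form in the inner brackets is nonnegative by assumption, and hence convex. So $h$ is even and log-concave.

We claim that, conditionally, $\norm{\Phi_i\eps}^2$ is stochastically dominated by $\chi^2_{k_i}$. This is clear if $\Phi_i=0$. Otherwise let $r\le k_i$ be the rank of $\Phi_i$, and let $\Phi_i^+$ be its pseudoinverse. On the range of $\Phi_i$, the vector $\Phi_i\eps$ has a conditional density proportional to $e^{-\norm z^2/2}g(z)$, with
\[
g(z)=\int_{\ker\Phi_i}h(\Phi_i^+z+v)\,dv\,.
\]
The integral is finite, because $U\ge U(0)$ and hence $h(v)\le C\exp(\norm{\Phi_iv}^2/2-\norm v^2/2)$ with a constant $C$ depending on the $y_j$. The function $g$ is even, and it is log-concave by Pr\'ekopa's theorem on marginals~\cite{Pre73}. It is therefore nonincreasing along every ray from the origin. In polar coordinates we see that the conditional distribution of $\norm{\Phi_i\eps}^2$ has a nonincreasing density with respect to the $\chi_r^2$-distribution. It is thus dominated by $\chi_r^2$, and the claim follows.

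Let $F_i(\,\cdot\mid y_1,\dots,y_{i-1})$ be the conditional distribution function of $X_i$, and let $G_i$ be the distribution function of $\chi^2_{k_i+2}$. Since $\eta_i$ is independent of $(\eps,X_1,\dots,X_{i-1})$, the function $F_i$ is continuous, and the claim gives $F_i\ge G_i$. The variable $F_i(X_i\mid X_1,\dots,X_{i-1})$ is uniform on $(0,1)$ and independent of $X_1,\dots,X_{i-1}$. Hence the variables
\[
Q_i:=G_i^{-1}\bigl(F_i(X_i\mid X_1,\dots,X_{i-1})\bigr)
\]
are independent and $\chi^2_{k_i+2}$-distributed, and they satisfy $Q_i\ge X_i\ge\norm{\Phi_i\eps}^2$. \qed

\end{document}
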